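\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{algorithm}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\regret}{\widehat{\mathfrak{R}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\title{The minimax regret of MDPs with side information}
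\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider loop-free episodic Markov decision processes (MDPs) whose transitions and rewards are generalized linear functions of side information, with $n$ and $m$ features respectively. Let $L$ be the episode length, $B$ the size of the largest layer, and $\kappa$ the ratio of the extreme slopes of the link function. We give a computationally efficient algorithm whose regret on any fixed sequence of $T$ side information vectors is
\[
\tO\Bigl(L\sqrt{\min\{B,\kappa\sqrt L\}\,n|\cS||\cA|T}+\sqrt{mL|\cS||\cA|T}\Bigr),
\]
plus a term that is polylogarithmic in $T$.

We also prove a lower bound that matches this rate up to logarithmic factors for the linear link, as soon as $n\ge\log_2L$. For wide layers the optimal exponent of $L$ is therefore $5/4$, whereas it is $1$ without side information.
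\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In many sequential decision problems, each episode concerns a different individual, and a description of that individual is available before the first decision. A physician sees a medical record before planning a course of treatment, and a recommender sees a profile before a session starts. The description affects both the dynamics and the rewards, so the learner has to carry experience over from one individual to the next.

\citet{AN14} modeled this situation by an episodic MDP whose transition probabilities and mean rewards are generalized linear functions of the side information. Their main theorem bounds the regret against the best policy for each episode by $\tO(\kappa L|\cS|^2|\cA|(n+m)\sqrt T)$, where we display the factor $\kappa$ that their notation hides. The linear case was sharpened by \citet{Dann19} and then by \citet{MT20}. With $d=\max\{n,m\}$, the latter obtain the upper bound $\tO(dL^2|\cS|\sqrt{|\cA|T})$ and the lower bound $\Omega(L\sqrt{d|\cS||\cA|T})$, and they point out the gap of $L\sqrt{d|\cS|}$ between the two. These are the best bounds that we know of for the problem.

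In this paper we show that neither bound is tight, and we determine the rate for sequences of side information that are fixed in advance. The upper bound has two main ingredients. The first is a way of holding out episodes that gives confidence intervals with no dimension factor, although the learner does not control which states it visits. The second is a potential inequality for several weighted regressions that share their features. It produces the exponent $5/4$, and the lower bound shows that this exponent is correct. Section~\ref{sec:conclusions} compares our results and techniques with earlier work.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}

We write $\|v\|$ for the Euclidean norm, $\|v\|_N^2=v^\top Nv$, and $y_+=\max\{y,0\}$. A loop-free episodic MDP has a finite action set $\cA$ and a finite state set $\cS$ that is partitioned into layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_L$. Let $B=\max_l|\cS_l|$. A \emph{pair} is an element $z=(s,a)$ of $\cS_l\times\cA$ with $l<L$. It has a mean reward $r(z)\in[0,1]$ and a transition law $P(\cdot|z)$ supported on $\cS_z=\cS_{l+1}$. For a function $V$ on states, $PV(z)$ and $\Var V(z)$ are the mean and the variance of $V$ under this law.

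A policy is a map $\pi:\cS\to\cA$, and $\E_\pi$ is the expectation over its trajectory $s_0,\dots,s_L$, with $z_l=(s_l,\pi(s_l))$. For a function $h$ on pairs, let
\[
W(h,\pi,P)=\E_\pi\sum_{l=0}^{L-1}h(z_l).
\]
Let $Q^*$ and $V^*$ be the optimal value functions, and let $\Delta^*(s,a)=V^*(s)-Q^*(s,a)$. All value functions vanish on $\cS_L$. The suboptimality of $\pi$ is
\[
\gap(\pi)=V^*(s_0)-W(r,\pi,P)=W(\Delta^*,\pi,P).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The learning problem}

We use the model of \citet{AN14}. Side information $x$ has known features $\varphi(x)\in\real^n$ and $\psi(x)\in\real^m$, and determines an MDP through
\[
P_x(s'|z)=\sigma\bigl(\varphi(x)^\top\theta_*(s',z)\bigr)\quad(s'\in\cS_z),
\qquad
r_x(z)=\sigma\bigl(\psi(x)^\top\lambda_*(z)\bigr).
\]
The link $\sigma$ is known, and the parameters $\theta_*,\lambda_*$ are not. Let $d=\max\{n,m\}$.

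In episode $t=1,\dots,T$, where $T\ge2$ is known, the learner sees $x_t$, picks a policy $\pi_t$ and follows it. At each visited pair $z$ it observes a reward with mean $r_{x_t}(z)$ and the next state. Given $x_t$ and $z$, this outcome is independent of the past. The sequence $x_1,\dots,x_T$ is arbitrary and unknown to the learner, but it is fixed before the interaction, except in Corollary~\ref{cor:adaptive}. By conditioning, this covers every random sequence that is independent of the interaction. The regret is
\[
\regret_T=\sum_{t=1}^T\Bigl(\max_\pi W(r_{x_t},\pi,P_{x_t})-W(r_{x_t},\pi_t,P_{x_t})\Bigr).
\]

Our assumptions are those of \citet{AN14}, with the boundedness conditions placed explicitly on the features, the parameters and the rewards. The learner knows the interval and the constants in them.

\begin{assumption}\label{ass:link}
All the values $\varphi(x)^\top\theta_*(s',z)$ and $\psi(x)^\top\lambda_*(z)$ lie in a compact interval on which $\sigma$ is continuously differentiable and $0<c_\sigma\le\dot\sigma\le k_\sigma$.
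\end{assumption}
\begin{assumption}\label{ass:bounded}
The feature vectors have norm at most $1$, the vectors $\theta_*(s',z)$ and $\lambda_*(z)$ have norm at most $R$, and the observed rewards lie in $[0,1]$.
\end{assumption}

Let $\kappa=k_\sigma/c_\sigma$. We redefine $\sigma$ outside the interval by extending it affinely with matching slopes, which does not change the model. Put $\omega=1/(2\sqrt{dB})$ and fix $\varrho\in(0,\infty]$ such that
\begin{equation}\label{eq:radius}
|y'-y|\le\varrho\quad\Longrightarrow\quad|\dot\sigma(y')-\dot\sigma(y)|\le\omega\,\dot\sigma(y).
\end{equation}
Such a radius exists by uniform continuity, and it does not depend on $T$. We can take $\varrho=\infty$ for the linear link $\sigma(y)=y$, and $\varrho=\omega/2$ for the logistic link.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm}

\begin{algorithm}
\textbf{Input:} confidence parameter $0<\delta<1$.

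\textbf{For each episode $t=1,2,\dots,T$:}
\begin{enumerate}
\item Observe $x_t$ and set $Q_0=0$.
\item \textbf{For $j=1,\dots,J$:}
\begin{enumerate}
\item Compute $U$ by \eqref{eq:U} from $Q_{j-1}$ and the pilot data of level $j$.
\item If $U(s_0)>\epsilon_{j-1}/48$, let $\pi_t$ attain the maxima in \eqref{eq:U}, give the episode level $j$, and go to Step 4.
\item Otherwise compute $Q_j$ by \eqref{eq:Q}, using the hold-out data of level $j$.
\end{enumerate}
\item Let $\pi_t$ be greedy for $Q_J$, and give the episode level $J+1$.
\item Follow $\pi_t$. Label the episode \emph{pilot} or \emph{hold-out} by an independent fair coin, and store it at its level.
\end{enumerate}
\caption{Learning with pilot and hold-out episodes.}
\label{alg:main}
\end{algorithm}

Like the bandit algorithms of \citet{Auer02} and \citet{Chu11}, Algorithm~\ref{alg:main} sorts its data into levels of increasing accuracy. Level $j$ receives value estimates from level $j-1$. It looks for a policy whose uncertainty is large compared with both the current accuracy and the estimated suboptimality of the policy. If it finds one, it plays it. If not, it refines the estimates and passes them on.

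In a bandit, such a scheme makes the design of a level independent of the noise of that level. In an MDP it does not: a random transition decides which pair is sampled next, which changes the uncertainties and hence the later policies. We therefore split each level at random. The pilot episodes alone measure uncertainty, and the hold-out episodes supply the refined values.

The constants of the algorithm are
\begin{gather*}
\iota=2\log\frac{20\,d\,|\cS||\cA|\,T(1+k_\sigma R)}{\delta},\qquad
\beta=17\sqrt\iota,\qquad \gamma=50\,\iota\sqrt d,\\
\nu=\frac1{BR^2},\qquad J=\lceil\log_2T\rceil,\qquad \epsilon_j=4L\,2^{-j}.
\end{gather*}
Ties are broken by a fixed rule.

\paragraph{Estimates.}
A pair $z$ has one \emph{channel} for each $s'\in\cS_z$ and one channel $\rr$ for the reward. In episode $t$, a channel has a feature vector $\phi_t\in\{\varphi(x_t),\psi(x_t)\}$ and a mean $p_t=\sigma(\phi_t^\top\theta_*)$, where $\theta_*$ now stands for the parameter of the channel. If $z$ is visited, the channel has a response $y_t\in[0,1]$, which is the indicator of moving to $s'$ or the reward. The noise $\xi_t=y_t-p_t$ has mean zero and variance at most $p_t$.

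Fix a level, a pair $z$ and a channel. We first locate the relevant part of the link. With sums over the pilot episodes $u<t$ of this level that visited $z$, define $K_t$ and $\theta^0_t$ by
\begin{equation}\label{eq:rough}
K_t=\nu I+c_\sigma^2\sum_u\phi_u\phi_u^\top,\qquad
\nu\theta^0_t+c_\sigma\sum_u\bigl(\sigma(\phi_u^\top\theta^0_t)-y_u\bigr)\phi_u=0.
\end{equation}
The pair is \emph{warm} at this level in episode $t$ if $2\sqrt{d\iota}\,\|\phi_t\|_{K_t^{-1}}\le\varrho$ for all its channels, and \emph{cold} otherwise. Let $g_t=\dot\sigma(\phi_t^\top\theta_t^0)$. Let $\sigma_t$ agree with $\sigma$ within distance $\varrho$ of $\phi_t^\top\theta^0_t$, and continue affinely with matching slopes beyond. By \eqref{eq:radius},
\begin{equation}\label{eq:slope}
(1-\omega)g_t\le\dot\sigma_t\le(1+\omega)g_t\quad\text{on }\real.
\end{equation}

Let $\cP_t$ and $\cH_t$ be the sets of pilot and hold-out episodes $u<t$ of this level that visited $z$ while it was warm. Define $N_t$, $\tilde\theta_t$ and $\tilde p_t$ by
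\begin{equation}\label{eq:fine}
N_t=\nu I+\sum_{u\in\cP_t}\frac{g_u^2}{q_u}\phi_u\phi_u^\top,\quad
\nu\tilde\theta_t+\sum_{u\in\cP_t}\frac{g_u}{q_u}\bigl(\sigma_u(\phi_u^\top\tilde\theta_t)-y_u\bigr)\phi_u=0,\quad
\tilde p_t=\sigma_t(\phi_t^\top\tilde\theta_t).
\end{equation}
The width, the variance proxy and the leverage of the channel are
\begin{equation}\label{eq:wq}
w_t=g_t\|\phi_t\|_{N_t^{-1}},\qquad
q_t=(\tilde p_t)_++\gamma w_t+\gamma^2w_t^2+\frac1T,\qquad
\ell_t=\frac{w_t^2}{q_t}.
\end{equation}
Note that $w_t/q_t\le1/\gamma$ and $\ell_t\le1/\gamma^2$. Replacing $\cP_t$ by $\cH_t$ in \eqref{eq:fine} defines the hold-out quantities $M_t$, $\hat\theta_t$ and $\hat p_t$. Here too, $g_u$, $\sigma_u$ and $q_u$ are the ones computed from the pilot data in episode $u$. Each estimating equation sets the gradient of a strongly convex function to zero, so it has a unique solution.

\paragraph{Planning.}
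We now drop $t$, and write the channel as an argument when the pair is clear. For each $j$, let $V_j(s)=\max_aQ_j(s,a)$ and $\Delta_j(s,a)=V_j(s)-Q_j(s,a)$. At level $j$ and a warm pair $z$, let $c(z)\in[0,L]$ minimize $\sum_{s'\in\cS_z}w(s')^2(V_{j-1}(s')-c)^2$ over $c$. Put $f(s')=V_{j-1}(s')-c(z)$ and $\|fw\|^2=\sum_{s'\in\cS_z}f(s')^2w(s')^2$. With $i$ ranging over the channels of $z$, define
\[
\tau(z)=\min\Bigl\{1,\sum_i\Bigl(24L\gamma^2\ell(i)+\frac2T\Bigr)\Bigr\},\qquad
b(z)=\min\bigl\{L,\ \beta w(\rr)+\beta\|fw\|+L\tau(z)\bigr\}.
\]
At a cold pair, set $\tau(z)=1$, $b(z)=L$, $q\equiv1$, $\ell\equiv0$ and $Q_j(z)=0$. The two backward recursions of the algorithm are
\begin{align}
U(s)&=\min\Bigl\{L^2,\ \max_{z\in\{s\}\times\cA}\Bigl[b(z)-\frac{\Delta_{j-1}(z)}{48}+\sum_{s'\in\cS_z}q(s')U(s')\Bigr]\Bigr\},\label{eq:U}\\
Q_j(z)&=\clip_{[0,L-l]}\Bigl(\hat p(\rr)+c(z)+\sum_{s'\in\cS_z}\hat p(s')\bigl(V_j(s')-c(z)\bigr)\Bigr),\label{eq:Q}
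\end{align}
where $U=V_j=0$ on $\cS_L$, and \eqref{eq:Q} applies to warm pairs in layer $l$. Every state has an action with $\Delta_{j-1}=0$, so $0\le U\le L^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis}

Our upper bound is the following theorem. Throughout, $C$ is an absolute constant whose value may change, and $\tO$ hides powers of $\iota$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:link} and~\ref{ass:bounded} hold, and let $\Gamma=\min\{B,\kappa\sqrt L\}$. For every fixed sequence of side information, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\regret_T\le C\iota^{3/2}\Bigl(L\sqrt{\Gamma n|\cS||\cA|T}+\sqrt{mL|\cS||\cA|T}\Bigr)
+C\iota^4L^2d^2|\cS||\cA|\Bigl(LB+\frac1{c_\sigma^2\varrho^2}\Bigr).
\]
\end{theorem}

Since $\Gamma\le B$, the terms of order $\sqrt T$ can be bounded with no polynomial dependence on the link. The proof takes several lemmas. The first collects standard results.

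\begin{lemma}[\citealp{Freedman75}; \citealp{APS11}, Theorem 1 and Lemma 11]\label{lem:standard}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X_u\le a$ be martingale differences whose conditional variances sum to at most a constant $v$. With probability at least $1-e^{-\iota}$, all partial sums are at most $\sqrt{2v\iota}+2a\iota/3$.
\item[(b)] Let $v_u$ be predictable vectors and $A_t=\nu I+\sum_{u<t}v_uv_u^\top$. Let $\xi_u$ be martingale differences, each lying in a predictable interval of length one. With probability at least $1-e^{-\iota}$, for all $t$,
\[
\Bigl\|\sum_{u<t}\xi_uv_u\Bigr\|^2_{A_t^{-1}}\le\frac\iota2+\frac14\log\det(A_t/\nu).
\]
\item[(c)] For any vectors $v_u$, with $A_t$ as above, $\sum_{u<t}\min\{1,\|v_u\|^2_{A_u^{-1}}\}\le2\log\det(A_t/\nu)$.
\end{enumerate}
\end{lemma}

The eigenvalues of $K_t$, $N_t$ and $M_t$ lie in $[\nu,\nu+k_\sigma^2T^2]\subset[\nu,\nu e^\iota]$. The log-determinants above are thus at most $n\iota$ for a transition channel and at most $m\iota$ for a reward channel. In the union bounds we use $B+1\le|\cS|$, $J\le T$ and $e^{-\iota}\le\delta/(20d|\cS||\cA|T)^2$.

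\begin{lemma}\label{lem:pilot}
With probability at least $1-\delta/3$, for all episodes, levels, warm pairs and channels,
\[
\text{\rm(i)}\ \ p_t=\sigma_t(\phi_t^\top\theta_*),\qquad
\text{\rm(ii)}\ \ |\tilde p_t-p_t|\le\gamma w_t/2,\qquad
\text{\rm(iii)}\ \ M_t\succeq N_t/4.
\]
In particular, $q_t\ge p_t+\gamma w_t/2$.
\end{lemma}

\begin{proof}
Fix a level, a pair and a channel. We exclude four events of probability at most $e^{-\iota}$ each, and a union bound then gives the lemma. The coin of an episode is independent of its policy and trajectory. We reveal it before the trajectory in (i) and (ii), and after the trajectory in (iii).

(i) By \eqref{eq:rough} and the mean value theorem, $\bar K(\theta_t^0-\theta_*)=c_\sigma\sum_u\xi_u\phi_u-\nu\theta_*$ for some $\bar K\succeq K_t$. Take the inner product with $\theta^0_t-\theta_*$ and use Lemma~\ref{lem:standard}(b). This gives $\|\theta^0_t-\theta_*\|_{K_t}\le\sqrt{d\iota}+\sqrt\nu R\le2\sqrt{d\iota}$. At a warm pair we get $|\phi_t^\top(\theta^0_t-\theta_*)|\le\varrho$, which implies (i).

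(ii) Let $Z_t=\sum_{u\in\cP_t}g_u\xi_u\phi_u/q_u$. By (i), \eqref{eq:slope} and the mean value theorem, $\bar N(\tilde\theta_t-\theta_*)=Z_t-\nu\theta_*$ and $\tilde p_t-p_t=\bar g\,\phi_t^\top(\tilde\theta_t-\theta_*)$, where $(1-\omega)N_t\preceq\bar N\preceq(1+\omega)N_t$ and $|\bar g-g_t|\le\omega g_t$. The symmetric matrix $A=(\bar g/g_t)N_t^{1/2}\bar N^{-1}N_t^{1/2}$ has its eigenvalues in $[\frac{1-\omega}{1+\omega},\frac{1+\omega}{1-\omega}]$. Hence
\begin{equation}\label{eq:expansion}
\tilde p_t-p_t=g_t\phi_t^\top N_t^{-1/2}AN_t^{-1/2}(Z_t-\nu\theta_*),\qquad
\|A-I\|\le4\omega\le2,\qquad \|\nu\theta_*\|_{N_t^{-1}}\le\frac1{\sqrt B}.
\end{equation}
Let $Y_t=N_t^{-1/2}Z_t$. Let $\zeta_u=N_u^{-1/2}g_u\xi_u\phi_u/q_u$ if $u\in\cP_{u+1}$ and $q_u\ge p_u$, and let $\zeta_u=0$ otherwise. These are martingale differences with $\|\zeta_u\|\le1/\gamma$. By Lemma~\ref{lem:standard}(c), their conditional second moments sum to at most $\sum_{u\in\cP_{T+1}}\ell_u\le\Lambda:=2d\iota$. Put $F(Y)=(\Lambda+\|Y\|^2)^{1/2}$. Two applications of Lemma~\ref{lem:standard}(a), with $(v,a)=(\Lambda,1/\gamma)$ and $(v,a)=(\Lambda/\gamma^2,1/\gamma^2)$, give for all $t$
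\[
\sum_{u<t}\frac{Y_u^\top\zeta_u}{F(Y_u)}\le2\iota\sqrt d+1,\qquad
\sum_{u<t}\|\zeta_u\|^2\le2\Lambda.
\]
Suppose that (ii) holds before episode $t$. Then each $u\in\cP_t$ has $q_u\ge p_u$, and $N_{u+1}\succeq N_u$ implies $\|Y_{u+1}\|\le\|Y_u+\zeta_u\|$. By concavity of the square root,
\[
F(Y_{u+1})\le F(Y_u)+\frac{Y_u^\top\zeta_u}{F(Y_u)}+\frac{\|\zeta_u\|^2}{2\sqrt\Lambda}.
\]
Summing gives $\|Y_t\|\le2\sqrt\Lambda+2\iota\sqrt d+1\le6\iota\sqrt d$. By \eqref{eq:expansion}, $|\tilde p_t-p_t|\le3w_t(6\iota\sqrt d+1)\le\gamma w_t/2$, which completes the induction.

(iii) Take a net of the ball of radius $\nu^{-1/2}$ with precision $(\nu+k_\sigma^2T^2)^{-1/2}/10$. It can be chosen with at most $(1+20\sqrt{1+k_\sigma^2T^2/\nu})^d\le e^{d\iota}$ points. For a point $v$ of the net, let $a_u=g_u^2(v^\top\phi_u)^2/q_u$ if $u\in\cP_{u+1}\cup\cH_{u+1}$ and $\|v\|_{N_u}\le2$, and let $a_u=0$ otherwise. This number is known before the coin of episode $u$, and $a_u\le4\ell_u\le4/\gamma^2$. Since $(e^y+e^{-2y})/2\le1$ for $y\in[0,1/4]$, the process
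\[
\exp\Bigl(\frac{\gamma^2}{16}\Bigl(\sum_{u\in\cP_t}a_u-2\sum_{u\in\cH_t}a_u\Bigr)\Bigr)
\]
is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-\iota}$ it stays below $e^{2d\iota}$ for all points of the net. Every net point with $\|v\|_{N_t}\le2$ then satisfies
\[
\|v\|_{N_t}^2\le2\|v\|^2_{M_t}+32d\iota/\gamma^2\le2\|v\|^2_{M_t}+0.09.
\]
If $\|v_0\|_{N_t}=1$, some net point $v$ is within $0.1$ of $v_0$ in both norms. Thus $\|v\|^2_{M_t}\ge(0.81-0.09)/2=0.36$, and $\|v_0\|_{M_t}\ge1/2$.
\end{proof}

The hold-out estimates obey a much sharper bound, in which $\beta$ has no polynomial dependence on $d$ or $B$.

\begin{lemma}\label{lem:holdout}
With probability at least $1-2\delta/3$, the conclusions of Lemma~\ref{lem:pilot} hold and, for every episode, every level reached in it, every warm pair $z$ and every channel $i$,
\begin{equation}\label{eq:holdout}
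|\hat p(i)-p(i)|\le\min\{\beta,\gamma/2\}\,w(i),\qquad
\Bigl|\sum_{s'\in\cS_z}f(s')\bigl(\hat p(s')-p(s')\bigr)\Bigr|\le\beta\|fw\|.
\end{equation}
\end{lemma}

\begin{proof}
Since the side information is fixed, we can generate the interaction as follows. Draw all coins in advance. For every episode $u$, level, label and pair, draw an independent outcome (a reward and a next state) from the law of that pair under $x_u$. Each episode reads the outcomes that belong to its own level and label.

Fix a level $j$ and a pair $z$. Let $\cG$ be the $\sigma$-field generated by all these variables except the outcomes with level $j$, label hold-out and pair $z$. We claim that, at all times, the data of the levels below $j$ and the pilot data of level $j$ are $\cG$-measurable. Suppose that this is true before episode $u$. These data determine the run of Step 2 up to and including the test at level $j$. They therefore determine whether the episode has level at most $j$ and, if so, its level and its policy. An episode of level below $j$, or a pilot episode of level $j$, reads only $\cG$-measurable outcomes. Any other episode leaves these data unchanged. This proves the claim.

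Whether a hold-out episode of level $j$ visits $z$ depends only on its policy and on outcomes in earlier layers. So $\cH_t$ is $\cG$-measurable as well. The same is then true of all $g_u$, $\sigma_u$, $q_u$, $w_u$, $N_u$ and $M_u$ for $(j,z)$, of the event that episode $t$ reaches level $j$, of the vector $f$, and of the event that (i)--(iii) hold for $(j,z)$. Condition on $\cG$ and assume that both events occur. The outcomes at $z$ of the episodes in $\cH_t$ are now independent and have their original laws.

Consider one channel, and let $Z'=\sum_{u\in\cH_t}g_u\xi_u\phi_u/q_u$. By (iii), $g_u\|\phi_u\|_{M_t^{-1}}\le2w_u$ for $u\in\cH_t\cup\{t\}$. Each coordinate of $M_t^{-1/2}Z'$ is a sum of independent centered terms bounded by $2/\gamma$. Its variance is at most $1$, because $p_u\le q_u$. Lemma~\ref{lem:standard}(a) bounds its absolute value by $2\sqrt\iota$, so $\|Z'\|_{M_t^{-1}}\le2\sqrt{d\iota}$. Put $\alpha_u=g_tg_u\phi_t^\top M_t^{-1}\phi_u/q_u$. The expansion \eqref{eq:expansion} also holds for the hold-out quantities, and it gives
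\begin{equation}\label{eq:remainder}
\Bigl|\hat p_t-p_t-\sum_{u\in\cH_t}\alpha_u\xi_u\Bigr|
\le2w_t\Bigl(8\omega\sqrt{d\iota}+\frac3{\sqrt B}\Bigr)\le14\,w_t\sqrt{\iota/B}.
\end{equation}
Moreover, $|\alpha_u|\le4w_t/\gamma$ and $\sum_{u\in\cH_t}\alpha_u^2q_u\le g_t^2\|\phi_t\|^2_{M_t^{-1}}\le4w_t^2$.

Multiply by $f(s')$ and sum over the transition channels. By the Cauchy--Schwarz inequality, the remainders \eqref{eq:remainder} contribute at most $14\sqrt\iota\,\|fw\|$. In the linear part, the term of episode $u$ is $f(s')\alpha_u(s')$ evaluated at the observed next state, minus its mean. These terms are independent and bounded by $8\|fw\|/\gamma$, and their variances sum to at most
\[
\sum_{u\in\cH_t}\sum_{s'}f(s')^2\alpha_u(s')^2q_u(s')\le4\|fw\|^2.
\]
By Lemma~\ref{lem:standard}(a), the linear part is at most $3\sqrt\iota\,\|fw\|$ in absolute value. This proves the second inequality in \eqref{eq:holdout}. The same computation for a single channel proves the first, since $\beta\le\gamma/2$. For each $(t,j,z)$ we used Lemma~\ref{lem:standard}(a) at most $6d|\cS|$ times, so the additional failure probability is at most $\delta/3$.
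\end{proof}

The next three lemmas hold on the event of Lemma~\ref{lem:holdout}. They concern a single episode, so we drop $t$ and write $W(h,\pi)$ for $W(h,\pi,P_{x_t})$. Let $\eta=1/(8L)$, so that $(1+\eta)^L\le2$.

\begin{lemma}\label{lem:q}
If $\tau(z)<1$, then $\sum_i\bigl(q(i)-(1+\eta)p(i)\bigr)_+\le\tau(z)$, where the sum is over the channels of $z$.
\end{lemma}

\begin{proof}
The pair is warm. Fix a channel and let $y=\gamma w$. By (ii), $q\le p+\frac32y+y^2+1/T$. If $y\ge1$, then $\gamma^2\ell=y^2/q\ge1/5$, which contradicts $\tau(z)<1$. Hence $y<1$ and
\[
q\le p+3\gamma\sqrt{\ell q}+\frac1T\le p+\frac{\eta}{1+\eta}\,q+\frac{9(1+\eta)}{4\eta}\gamma^2\ell+\frac1T.
\]
Rearranging gives $q\le(1+\eta)p+24L\gamma^2\ell+2/T$. Now sum over the channels.
\end{proof}

Let $e_j=|Q_j-r-PV_j|$ be the Bellman error of level $j$. It may be large at some pairs, but it is small along every good policy.

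\begin{lemma}\label{lem:accuracy}
For every $j\ge0$ for which $Q_j$ is computed, every policy $\pi$ and every layer $l$,
\begin{equation}\label{eq:invariant}
W(e_j,\pi)\le\tfrac14\bigl(\epsilon_j+\gap(\pi)\bigr),\qquad
\E_\pi|V_j-V^*|(s_l)\le\tfrac14\bigl(\epsilon_j+\gap(\pi)\bigr),
\end{equation}
and
\begin{equation}\label{eq:gaps}
\tfrac12\bigl(\epsilon_j+\gap(\pi)\bigr)\le\epsilon_j+W(\Delta_j,\pi)\le\tfrac32\bigl(\epsilon_j+\gap(\pi)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Telescoping along the trajectory gives
\[
W(\Delta_j,\pi)=\gap(\pi)+(V_j-V^*)(s_0)-W(Q_j-r-PV_j,\pi),
\]
so \eqref{eq:invariant} implies \eqref{eq:gaps}. For $j=0$, both left-hand sides in \eqref{eq:invariant} are at most $L=\epsilon_0/4$. Assume the lemma for $j-1$, suppose that $Q_j$ is computed, and put $E(\pi)=\epsilon_{j-1}+\gap(\pi)$.

We have $q\ge p$, $U\ge0$ and $b\le L$. Backward induction in \eqref{eq:U} shows that $U(s)$ is at least the expected sum of $b-\Delta_{j-1}/48$ from $s$ under any policy. The truncation does no harm, because that sum is at most $L^2$. Since $U(s_0)\le\epsilon_{j-1}/48$, \eqref{eq:gaps} for $j-1$ yields $W(b,\pi)\le E(\pi)/32$. Define $b'=b+\eta P|V_{j-1}-V^*|$. By \eqref{eq:invariant} for $j-1$,
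\begin{equation}\label{eq:bprime}
W(b',\pi)\le\Bigl(\frac1{32}+\frac{\eta L}4\Bigr)E(\pi)=\frac{E(\pi)}{16}\qquad\text{for all }\pi.
\end{equation}

Next, let $D=|V_j-V^*|$. We claim that
\begin{equation}\label{eq:residual}
e_j\le b+\eta P|V_j-V_{j-1}|\le b'+\eta PD.
\end{equation}
Both $Q_j$ and $r+PV_j$ lie in $[0,L-l]$ on layer $l$. The claim is therefore clear when $b(z)=L$, and clipping can only reduce the error. If $b(z)<L$, then $\tau(z)<1$, and the error before clipping is
\[
\hat p(\rr)-p(\rr)+\sum_{s'}\bigl(\hat p(s')-p(s')\bigr)f(s')+\sum_{s'}\bigl(\hat p(s')-p(s')\bigr)(V_j-V_{j-1})(s').
\]
By \eqref{eq:holdout}, the reward error and the first sum are together at most $\beta w(\rr)+\beta\|fw\|$ in absolute value. Also $|\hat p-p|\le\gamma w/2\le q-p$, so Lemma~\ref{lem:q} bounds the last sum by $\eta P|V_j-V_{j-1}|(z)+L\tau(z)$. This proves \eqref{eq:residual}.

It follows that $|Q_j-Q^*|\le b'+(1+\eta)PD$. Use a greedy action of $Q_j$ to bound $V_j-V^*$, and an optimal action to bound $V^*-V_j$. We get
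\[
D(s)\le\max_a\bigl[b'-\Delta^*+(1+\eta)PD\bigr](s,a).
\]
Let $\pi'$ agree with $\pi$ before layer $l$ and attain these maxima from layer $l$ on. Put $X=\E_{\pi'}\sum_{k\ge l}\Delta^*(z_k)$, so that $\gap(\pi')\le\gap(\pi)+X$. Unrolling the last display and using \eqref{eq:bprime},
\[
\E_\pi D(s_l)\le2W(b',\pi')-X\le\frac{E(\pi)+X}8-X\le\frac{E(\pi)}8.
\]
By \eqref{eq:residual}, $W(e_j,\pi)\le(\frac1{16}+\frac{\eta L}8)E(\pi)\le E(\pi)/8$. Finally, $E(\pi)/8\le(\epsilon_j+\gap(\pi))/4$.
\end{proof}

We now bound the regret of an episode by the leverages that it is expected to meet. At a warm pair, let $v(s')=q(s')/g(s')^2$ and
\[
\ell_r(z)=\ell(\rr),\qquad
\ell_P(z)=\sum_{s'\in\cS_z}\ell(s'),\qquad
\chi(z)=\Biggl(\frac{\sum_{s'\in\cS_z}v(s')\ell(s')^2}{\sum_{s'\in\cS_z}v(s')}\Biggr)^{1/2}.
\]
All three are zero at cold pairs.

\begin{lemma}\label{lem:episode}
Let $\pi$ be the policy played. If the episode has level $J+1$, then $\gap(\pi)\le4L/T$. If it has level $j\le J$, then, with all quantities taken at level $j$,
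\[
\gap(\pi)\le C\beta L\sqrt{\min\bigl\{W(\ell_P,\pi),\ \kappa\sqrt L\,W(\chi,\pi)\bigr\}}
+C\beta\sqrt{L\,W(\ell_r,\pi)}+CL^2\,W(\tau,\pi).
\]
\end{lemma}

\begin{proof}
In the first case $W(\Delta_J,\pi)=0$, and \eqref{eq:gaps} gives $\gap(\pi)\le\epsilon_J\le4L/T$. In the second case, for $z=(s,\pi(s))$,
\[
U(s)\le b(z)+L^2\tau(z)-\Delta_{j-1}(z)/48+(1+\eta)PU(z).
\]
If $\tau(z)<1$, this follows from \eqref{eq:U} and Lemma~\ref{lem:q}. If $\tau(z)=1$, then $b(z)=L$ and the right-hand side is at least $L^2$. Unrolling gives
\[
\epsilon_{j-1}/48<U(s_0)\le2W(b+L^2\tau,\pi)-W(\Delta_{j-1},\pi)/48.
\]
Together with \eqref{eq:gaps}, this shows that
\begin{equation}\label{eq:gapbonus}
\gap(\pi)\le192\,W(b+L^2\tau,\pi).
\end{equation}

We may assume that $W(\tau,\pi)\le1$, since otherwise the lemma follows from $\gap(\pi)\le L$. Let $V=V_{j-1}$. We have $V(s)-PV(z)\le(r+\Delta_{j-1}+e_{j-1})(z)$ and $\epsilon_{j-1}+\gap(\pi)\le5L$. By Lemma~\ref{lem:accuracy},
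\[
W(\Var V,\pi)\le\E_\pi\sum_{l=0}^{L-1}\bigl(V(s_l)^2-(PV(z_l))^2\bigr)\le2L\,W(r+\Delta_{j-1}+e_{j-1},\pi)\le20L^2.
\]
Hence $X=2\Var V+L^2\tau$ satisfies $W(X,\pi)\le41L^2$ and $W(\sqrt X,\pi)\le\sqrt{41L^3}$.

Consider a pair with $\tau(z)<1$, and put $h(s')=V(s')-PV(z)\in[-L,L]$. Lemma~\ref{lem:q} gives $q(\rr)\le3$, $\sum_{s'}q\le3$ and $\sum_{s'}qh^2\le X(z)$. Thus $w(\rr)^2\le3\ell_r(z)$. By the choice of $c(z)$, we have $\|fw\|^2\le\sum_{s'}\ell qh^2$, and we bound this sum in two ways:
\[
\sum_{s'}\ell qh^2\le\ell_P\,X,\qquad
\sum_{s'}\ell qh^2\le\chi\Bigl(\sum_{s'}\frac q{g^2}\Bigr)^{1/2}\Bigl(\sum_{s'}g^2qh^4\Bigr)^{1/2}\le\sqrt3\,\kappa L\,\chi\sqrt X.
\]
At the remaining pairs $b=L\tau$. The Cauchy--Schwarz inequality for $W(\cdot,\pi)$ now gives
\[
W(b,\pi)\le\beta\sqrt{3L\,W(\ell_r,\pi)}
+\beta\sqrt{\min\bigl\{41L^2W(\ell_P,\pi),\ \sqrt{123}\,\kappa L^{5/2}W(\chi,\pi)\bigr\}}+L\,W(\tau,\pi).
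\]
Substituting in \eqref{eq:gapbonus} completes the proof.
\end{proof}

Summing $\ell_P$ over time costs a factor $B$, because each channel has its own design matrix. The next lemma shows that summing $\chi$ does not.

\begin{lemma}\label{lem:potential}
Let $\phi_1,\dots,\phi_t\in\real^n$, and let $v_{u,i}>0$ for $u\le t$ and $i=1,\dots,k$. Define
\[
\bar v_u=\sum_iv_{u,i},\qquad
N_{u,i}=\nu I+\sum_{u'<u}\frac{\phi_{u'}\phi_{u'}^\top}{v_{u',i}},\qquad
G_u=\frac\nu kI+\sum_{u'<u}\frac{\phi_{u'}\phi_{u'}^\top}{\bar v_{u'}},
\]
and $\cL=\log(\det G_{t+1}/\det G_1)$. If $\ell_{u,i}=\|\phi_u\|^2_{N_{u,i}^{-1}}/v_{u,i}\le1$ for all $u$ and $i$, then
\[
\sum_{u=1}^t\Bigl(\sum_i\frac{v_{u,i}}{\bar v_u}\,\ell_{u,i}^2\Bigr)^{1/2}\le n+2\cL.
\]
\end{lemma}

\begin{proof}
The formula for the minimum-norm solution of a linear system gives, for all $y\in\real^n$,
\[
\|y\|^2_{N_{u,i}^{-1}}=\min_\alpha\Bigl\{\sum_{u'<u}v_{u',i}\,\alpha_{u'}^2+\frac1\nu\Bigl\|y-\sum_{u'<u}\alpha_{u'}\phi_{u'}\Bigr\|^2\Bigr\}.
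\]
The sum of these objectives over $i$ is the corresponding objective for $G_u$. A sum of minima is at most the minimum of the sum, so $H_u:=\sum_iN_{u,i}^{-1}\preceq G_u^{-1}$.

Let $h_u=\|\phi_u\|^2_{G_{u+1}^{-1}}/\bar v_u=1-\det G_u/\det G_{u+1}$, so that $\sum_uh_u\le\cL$. By the Sherman--Morrison formula,
\[
a_u:=\tr\bigl(G_{u+1}(H_u-H_{u+1})\bigr)=\sum_i\frac{\|N_{u,i}^{-1}\phi_u\|^2_{G_{u+1}}}{v_{u,i}(1+\ell_{u,i})}.
\]
The Cauchy--Schwarz inequality gives $(v_{u,i}\ell_{u,i})^2\le\bar v_uh_u\|N_{u,i}^{-1}\phi_u\|^2_{G_{u+1}}$. Therefore
\[
\sum_i\frac{v_{u,i}}{\bar v_u}\,\ell_{u,i}^2\le2h_ua_u.
\]
To sum the $a_u$, use the potential $\Phi_u=\tr(G_uH_u)\ge0$, which starts at $\Phi_1=n$. Since $\ell_{u,i}\le1$, we have $H_u\preceq2H_{u+1}\preceq2G_{u+1}^{-1}$. Hence
\[
a_u=\Phi_u-\Phi_{u+1}+\phi_u^\top H_u\phi_u/\bar v_u\le\Phi_u-\Phi_{u+1}+2h_u.
\]
Thus $\sum_ua_u\le n+2\cL$, and $\sum_u\sqrt{2h_ua_u}\le\sqrt{2\cL(n+2\cL)}\le n+2\cL$.
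\end{proof}

It remains to add up the episodes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a level and a pair, and sum over the pilot episodes of that level that visit the pair. Deterministically,
\begin{equation}\label{eq:sums}
\sum\ell_r\le2m\iota,\qquad
\sum\ell_P\le2Bn\iota,\qquad
\sum\chi\le3n\iota,\qquad
\sum\mathbb I_{\{\text{cold}\}}\le4d\iota\Bigl(1+\frac{4d\iota}{c_\sigma^2\varrho^2}\Bigr).
\end{equation}
The first two bounds are Lemma~\ref{lem:standard}(c). The third is Lemma~\ref{lem:potential} with $v_{u,s'}=q_u(s')/g_u(s')^2$, for which $\cL\le n\log(1+Bk_\sigma^2T^2/\nu)\le n\iota$. For the fourth, a cold visit has $\|c_\sigma\phi_u\|^2_{K_u^{-1}}>c_\sigma^2\varrho^2/(4d\iota)$ for one of the two feature maps, and we apply Lemma~\ref{lem:standard}(c) to each map.

Let $h_t$ be one of the four functions in \eqref{eq:sums}, taken at the level of episode $t$, with $h_t=0$ at level $J+1$. Let $X_t$ be the sum of $h_t$ along the trajectory if episode $t$ is a pilot episode, and zero otherwise. Write $W_t(h)=W(h_t,\pi_t,P_{x_t})$. Given the past, $X_t$ has mean $W_t(h)/2$. It lies in $[0,a]$, where $a=LB$ for $\ell_P$ and $a=L$ for the other three functions. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp(\sum_t(W_t(h)/4-X_t)/a)$ has mean at most one. So, with probability at least $1-e^{-\iota}$,
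\[
\sum_tW_t(h)\le4\sum_tX_t+4a\iota.
\]
These four events and the event of Lemma~\ref{lem:holdout} hold together with probability at least $1-\delta$. There are at most $|\cS||\cA|$ pairs and $J\le\iota$ levels, and $L\le|\cS|$. Hence
\[
\sum_tW_t(\ell_r)\le C\iota^2m|\cS||\cA|,\quad
\sum_tW_t(\ell_P)\le C\iota^2Bn|\cS||\cA|,\quad
\sum_tW_t(\chi)\le C\iota^2n|\cS||\cA|.
\]
Because $\tau\le\mathbb I_{\{\text{cold}\}}+24L\gamma^2(\ell_r+\ell_P)+2(B+1)/T$, we also have
\[
\sum_tW_t(\tau)\le C\iota^4d^2|\cS||\cA|\Bigl(LB+\frac1{c_\sigma^2\varrho^2}\Bigr).
\]
Sum Lemma~\ref{lem:episode} over $t$ and apply the Cauchy--Schwarz inequality to the square roots. The episodes of level $J+1$ add at most $4L$, and the theorem follows.
\end{proof}

A weaker bound survives when the side information reacts to the learner.

\begin{corollary}\label{cor:adaptive}
Suppose that $x_t$ may depend on the first $t-1$ episodes. Run Algorithm~\ref{alg:main} with $\tilde p$ in place of $\hat p$ and with $\beta=\gamma\sqrt B$. Then the bound of Theorem~\ref{thm:main} holds with its terms of order $\sqrt T$ multiplied by $\sqrt{dB\iota}$.
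\end{corollary}

\begin{proof}
We used that the sequence is fixed only in the proof of Lemma~\ref{lem:holdout}. For the modified algorithm, \eqref{eq:holdout} follows from Lemma~\ref{lem:pilot}(ii) and the Cauchy--Schwarz inequality. The rest of the proof is unchanged, with the new $\beta$ in Lemma~\ref{lem:episode}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bound}

We now show that both leading terms of Theorem~\ref{thm:main} are necessary, including the factor $\Gamma$.

\begin{theorem}\label{thm:lower}
Let $L\ge64$, $|\cA|\ge2$, and $|\cS_l|=B\ge8$ for $l=1,\dots,L$. Let $1\le\kappa\le\sqrt L$, $\Gamma=\min\{B,\kappa\sqrt L\}$, $n\ge2\log_2\Gamma$ and $m\ge1$. There is a link with $c_\sigma=1$ and $k_\sigma=\kappa$, which depends only on $L$ and $\kappa$ and is the linear link when $\kappa=1$, with the following property. For every $T\ge(\Gamma n+m)|\cS||\cA|$ and every learner, there are an instance satisfying Assumptions~\ref{ass:link} and~\ref{ass:bounded} with $R=d$, and a fixed sequence of side information, such that
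\[
\E\,\regret_T\ge\frac1C\Biggl(\frac{L\sqrt{\Gamma n|\cS||\cA|T}}{\log\Gamma}+\sqrt{mL|\cS||\cA|T}\Biggr).
\]
\end{theorem}

The idea is easiest to see for the linear link. Each decision state has $G$ exits, and the side information opens one of them. The open exit has probability about $1/L$, so an episode meets many decisions. A closed exit has probability about $1/G$, which makes it noisy. The average information per visit about a perturbation $\varepsilon$ of a given exit is then about $\varepsilon^2(L/G+G)$. This is smallest at $G=\sqrt L$.

\begin{proof}
We use the following standard step twice. Let $F(a)$, $a\in\cA$, be nonnegative functions of the history that sum to one. Let $\PP_0$ and $\PP_a$ be laws of the history. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:testing}
\sum_a\KL(\PP_0\|\PP_a)\le\frac{|\cA|}8
\quad\Longrightarrow\quad
\frac1{|\cA|}\sum_a\E_aF(a)\le\frac1{|\cA|}+\frac14\le\frac34.
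\end{equation}
It suffices to give one family of instances for each of the two terms.

\emph{The link.} Let $\alpha=1/(4\kappa L)$ and $\sigma(0)=0$. Let $\dot\sigma$ equal $\kappa$ up to $2\alpha$, equal $1$ from $3\alpha$ on, and be affine in between. The interval in Assumption~\ref{ass:link} is $\sigma^{-1}([0,1])\subset[0,1]$.

\emph{The side information.} Let $G=2^k$ be the largest power of two that is at most $\Gamma/4$. Then $k\ge1$, $G\le L/4$, and $3kG\le\kappa L$, because $k\le\log_2L\le\sqrt L$. Let $n'=n-k\ge n/2$. The side information is $x=(v,i)\in\{0,1\}^k\times\{1,\dots,n'\}$. We take $\varphi(x)=(v,\mathbf e_i)/\sqrt{k+1}$, where $\mathbf e_i$ is a coordinate vector, and we let $\psi$ be a constant unit vector. The sequence cycles through the $Gn'$ values of $x$. We count only the first $T'$ episodes, where $T'\in[T/2,T]$ is a multiple of $Gn'$.

\emph{The MDP.} Every layer after the first has a \emph{good} and a \emph{bad} state, which lead to the state of the same name in the next layer. The MDP begins with $H=\lfloor L/(2k+4)\rfloor\ge1$ stages of $k+2$ steps each. The good state gives reward $1$ in the layers from $H(k+2)$ on, and all other rewards are zero. Reaching the good state is thus worth a fixed amount, which is at least $L/2$.

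A stage starts in a \emph{wait} state, the first of which is $s_0$, and proceeds as follows.
\begin{enumerate}
\item The wait state leads to one of $D=B-2$ \emph{decision} states, chosen uniformly.
\item Each of the next $k$ layers has a wait state and \emph{check} states $(h,+)$ and $(h,-)$ for $h\in\{0,1\}^k$. Action $a$ in a decision state $s$ leads to $(h,\pm)$ with probability
\begin{equation}\label{eq:hard}
\sigma\Bigl(\alpha+\frac{\|v-h\|_1}{4kG}\pm\frac\varepsilon\kappa\,\mathbb I_{\{a=a^*(s,h,i)\}}\Bigr),
\end{equation}
and to the wait state otherwise. The actions $a^*(s,h,i)$ are hidden.
\item In the $j$th of these $k$ layers, $(h,\pm)$ leads to the wait state if $h_j\ne v_j$. If $h_j=v_j$, it leads to $(h,\pm)$ when $j<k$, and to the good state (for $+$) or the bad state (for $-$) when $j=k$. Wait states in these layers lead to wait states.
\end{enumerate}
The wait state reached after the last stage leads to the bad state. Since $2G+3\le B$, the layers are wide enough, and we fill them with unreachable states that lead to the bad state. We set
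\[
\varepsilon^2=\frac{|\cA|Gn'D}{80LT'}.
\]
The condition on $T$ ensures that $\varepsilon\le1/(8L)$, that is, $\varepsilon/\kappa\le\alpha/2$.

We check that this is an instance of the model. Let $p(v,h)$ be the value of \eqref{eq:hard} without the perturbation. For $h=v$, the argument of $\sigma$ lies in $[0,2\alpha]$, so $p(v,v)=1/(4L)$ and the perturbed probabilities are $p(v,v)\pm\varepsilon$. For $h\ne v$, the argument is at least $1/(4kG)\ge3\alpha$, so the perturbed probabilities are $p(v,h)\pm\varepsilon/\kappa$, and
\[
\frac{\|v-h\|_1}{4kG}\le p(v,h)\le\frac3{4L}+\frac{\|v-h\|_1}{4kG}.
\]
The probabilities \eqref{eq:hard} thus sum to $2\sum_hp(v,h)\le3G/(2L)+1/4<1$. This sum does not depend on $a$ or $i$, and by symmetry it does not depend on $v$. Every other transition probability depends on at most one bit of $v$. Hence $\sigma^{-1}$ of each transition probability is a linear function of $(v,\mathbf e_i)$ with values in $[0,1]$. Its coefficients lie in $[-1,1]$, so $\|\theta_*\|\le\sqrt{(k+1)n}\le d$.

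\emph{The transition term.} Only the check states with $h=v$ can lead to the good or bad state. Under every policy, a stage therefore ends in one of these two states with probability $1/(2L)$. A decision state $s$ is reached with a probability $\mu_s\in[1/(2D),1/D]$ that depends on neither the policy, the side information nor the hidden actions. Under side information $(v,i)$,
\begin{equation}\label{eq:hardgap}
\gap(\pi)\ge\frac{L\varepsilon}2\sum_s\mu_s\,\mathbb I_{\{\pi(s)\ne a^*(s,v,i)\}}.
\end{equation}

Draw the hidden actions independently and uniformly. Fix $(s,h,i)$ and condition on all the other hidden actions. Let $\PP_a$ be the law of the history when $a^*(s,h,i)=a$, and let $\PP_0$ be the law when this perturbation is removed. Changing two probabilities from $(p,p)$ to $(p+y,p-y)$, with $0\le y\le p/2$, gives divergence $-p\log(1-y^2/p^2)\le2y^2/p$. Moreover,
\[
\sum_{v\ne h}\frac1{\|v-h\|_1}\le2\sum_{j=0}^k\binom kj\frac1{j+1}\le\frac{4G}k.
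\]
Each value $(v,i)$ occurs $T'/(Gn')$ times, and one action is taken at each visit to $s$. The chain rule and $G\le\kappa\sqrt L/4$ give
\[
\sum_a\KL(\PP_0\|\PP_a)\le\frac{T'}{Gn'D}\Bigl(8L\varepsilon^2+\frac{32G^2\varepsilon^2}{\kappa^2}\Bigr)\le\frac{10L\varepsilon^2T'}{Gn'D}=\frac{|\cA|}8.
\]
Apply \eqref{eq:testing}, where $F(a)$ is the fraction of the episodes with side information $(h,i)$ in which $\pi_t(s)=a$. On average, the learner misses $a^*(s,h,i)$ in at least a quarter of these episodes. There are $HD$ decision states, so by \eqref{eq:hardgap} the average regret is at least
\[
\frac{L\varepsilon}2\cdot\frac H2\cdot\frac{T'}4=\frac H{16}\sqrt{\frac{L|\cA|Gn'DT'}{80}}\ge\frac{L\sqrt{\Gamma n|\cS||\cA|T}}{C\log\Gamma}.
\]
Some choice of the hidden actions gives at least this regret.

\emph{The reward term.} Now let $\varphi$ be constant and let all transitions be uniform on the next layer. Let $\psi(x_t)$ cycle through $\mathbf e_1,\dots,\mathbf e_m$, and let $T'\in[T/2,T]$ be a multiple of $m$. In layers $1,\dots,L-1$, the reward of $(s,a)$ under $\mathbf e_i$ is Bernoulli with mean $\frac12+\varepsilon\,\mathbb I_{\{a=a^*(s,i)\}}$, where $\varepsilon^2=|\cA|mB/(32T')\le1/16$. The reward at $s_0$ is zero. The parameters have norm at most $\sqrt m$. Defining $\PP_0$ and $\PP_a$ for $(s,i)$ as before, we get $\sum_a\KL(\PP_0\|\PP_a)\le4\varepsilon^2T'/(mB)=|\cA|/8$. By \eqref{eq:testing}, the average regret is at least $(L-1)\varepsilon T'/4\ge\sqrt{mL|\cS||\cA|T}/C$.
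\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computation}

Given the stored estimates and inverse design matrices, the quantities of one channel can be evaluated in $\OO(d^2)$ operations. The recursions \eqref{eq:U} and \eqref{eq:Q} are ordinary dynamic programs and take $\OO(B|\cS||\cA|)$ operations each. Selecting a policy therefore costs $\OO(d^2B|\cS||\cA|\log T)$.

After an episode, only the estimates of the $L$ visited pairs at one level change. Each of them minimizes a smooth, strongly convex function of at most $d$ variables, and we treat these minimizations as exact, as is usual. For the linear link they are weighted ridge regressions, which can be updated in $\OO(d^2)$ operations per channel.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

For the linear link, under the conditions of Theorem~\ref{thm:lower} and for $T\ge L^4d^4B^2|\cS||\cA|$, our two theorems show that the minimax regret is
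\[
L\sqrt{\min\{B,\sqrt L\}\,n|\cS||\cA|T}+\sqrt{mL|\cS||\cA|T}
\]
up to logarithmic factors. For $\kappa\le\sqrt L$ and large $T$, they also give the optimal dependence on $\kappa$ in the worst case over links. Without side information the rate is $L\sqrt{|\cS||\cA|T}$ \citep{Azar17,Domingues21}. Side information thus costs more than the factor $\sqrt n$ that comes from solving $n$ separate MDPs.

Compared with the bound $\tO(\kappa L|\cS|^2|\cA|(n+m)\sqrt T)$ of \citet{AN14}, our leading term is smaller by a factor of order at least $\kappa|\cS|\sqrt{d|\cA|}$, for every admissible link. Compared with the bound $\tO(dL^2|\cS|\sqrt{|\cA|T})$ that \citet{MT20} prove for linear combinations of MDPs, it is smaller by a factor of order at least $L^{3/4}\sqrt{d|\cS|}$. For the linear link, the additive term never makes our bound worse than theirs. Indeed, the regret is at most $LT$, and $\min\{LT,L^3d^2B|\cS||\cA|\}\le dL^2\sqrt{B|\cS||\cA|T}$. Their MDPs need not be layered. Unrolling one with $S$ states gives the leading term $L^{7/4}\sqrt{dS|\cA|T}$, which still improves on $dL^2S\sqrt{|\cA|T}$. The earlier analyses also allow adaptive side information. In that case Corollary~\ref{cor:adaptive} gives a leading term of order at most $dL\sqrt{\Gamma B|\cS||\cA|T}$, which again improves on both bounds in the loop-free model.

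Results for more general models give weaker rates here. For i.i.d.\ side information and finite classes $\mathcal F$ and $\mathcal P$ of rewards and transitions, \citet{Levy26} prove the bound $\tO(L^4\sqrt{|\cS||\cA|T\log(|\mathcal F||\mathcal P|)})$. After discretizing our model, $\log|\mathcal P|$ can be of order $nB|\cS||\cA|$. The optimal bounds for linear mixture MDPs \citep{ZGS21,ZG22} are linear in the total number of parameters, which is of that same order.

Several of our tools come from earlier work. The levels are due to \citet{Auer02} and \citet{Chu11}, and \citet{Li17} extended them to generalized linear bandits. The closest algorithm is that of \citet{BL26} for logistic bandits, which splits its samples between an initial estimate and a one-step correction. Our split is random, and its purpose is to remove the dependence created by the transitions. Exploration among nearly optimal policies at successive accuracies appears in \citet{WJ22}. The estimating equations follow \citet{Filippi10}, and weights that combine variance and uncertainty follow \citet{ZG22}. Removing $\kappa$ from the leading term through local slopes and a warm-up test is an idea from logistic and generalized linear bandits \citep{Faury20,Sawarni24}. The total variance argument and the recursion with a factor $1+\OO(1/L)$ are as in \citet{Azar17}, and $V_{j-1}$ plays the role of the reference value function of \citet{Sidford18}. The testing step in the lower bound is the one used by \citet{Jaksch10}, and absorption with probability about $1/L$ per step appears in \citet{ZGS21}. We have not seen Lemma~\ref{lem:potential} or the noisy closed exits elsewhere.

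Some questions remain open. We do not claim that the additive term is optimal. Our lower bound does not cover $n<2\log_2\Gamma$ or the logistic link specifically, and our upper bound does not cover the multinomial logit model of \citet{MT20}. Finally, we do not know the minimax rate for adaptive side information. \citet{Jin26} shows that adaptivity costs a polynomial factor in linear contextual bandits with finitely many actions, so that rate may lie strictly between those of Theorem~\ref{thm:main} and Corollary~\ref{cor:adaptive}.

\begin{thebibliography}{21}

\bibitem[Abbasi-Yadkori and Neu(2014)]{AN14}
Y.~Abbasi-Yadkori and G.~Neu.
\newblock Online learning in MDPs with side information.
\newblock arXiv:1406.6812, 2014.

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
\newblock Improved algorithms for linear stochastic bandits.
\newblock In \emph{NIPS}, 2011.

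\bibitem[Auer(2002)]{Auer02}
P.~Auer.
\newblock Using confidence bounds for exploitation-exploration trade-offs.
\newblock \emph{Journal of Machine Learning Research}, 3:397--422, 2002.

\bibitem[Azar et~al.(2017)]{Azar17}
M.~G. Azar, I.~Osband, and R.~Munos.
\newblock Minimax regret bounds for reinforcement learning.
\newblock In \emph{ICML}, 2017.

\bibitem[Bae and Lee(2026)]{BL26}
S.~Bae and D.~Lee.
\newblock Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions.
\newblock arXiv:2604.22161, 2026.

\bibitem[Chu et~al.(2011)]{Chu11}
W.~Chu, L.~Li, L.~Reyzin, and R.~E. Schapire.
\newblock Contextual bandits with linear payoff functions.
\newblock In \emph{AISTATS}, 2011.

\bibitem[Dann et~al.(2019)]{Dann19}
C.~Dann, L.~Li, W.~Wei, and E.~Brunskill.
\newblock Policy certificates: Towards accountable reinforcement learning.
\newblock In \emph{ICML}, 2019.

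\bibitem[Domingues et~al.(2021)]{Domingues21}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko.
\newblock Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited.
\newblock In \emph{ALT}, 2021.

\bibitem[Faury et~al.(2020)]{Faury20}
L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq.
\newblock Improved optimistic algorithms for logistic bandits.
\newblock In \emph{ICML}, 2020.

\bibitem[Filippi et~al.(2010)]{Filippi10}
S.~Filippi, O.~Capp\'e, A.~Garivier, and Cs.~Szepesv\'ari.
\newblock Parametric bandits: The generalized linear case.
\newblock In \emph{NIPS}, 2010.

\bibitem[Freedman(1975)]{Freedman75}
D.~A. Freedman.
\newblock On tail probabilities for martingales.
\newblock \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Jaksch et~al.(2010)]{Jaksch10}
T.~Jaksch, R.~Ortner, and P.~Auer.
\newblock Near-optimal regret bounds for reinforcement learning.
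\newblock \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Jin(2026)]{Jin26}
T.~Jin.
\newblock Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets.
\newblock arXiv:2609.15170, 2026.

\bibitem[Levy et~al.(2026)]{Levy26}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour.
\newblock Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation.
\newblock arXiv:2602.13706, 2026.

\bibitem[Li et~al.(2017)]{Li17}
L.~Li, Y.~Lu, and D.~Zhou.
\newblock Provably optimal algorithms for generalized linear contextual bandits.
\newblock In \emph{ICML}, 2017.

\bibitem[Modi and Tewari(2020)]{MT20}
A.~Modi and A.~Tewari.
\newblock No-regret exploration in contextual reinforcement learning.
\newblock In \emph{UAI}, 2020.

\bibitem[Sawarni et~al.(2024)]{Sawarni24}
A.~Sawarni, N.~Das, S.~Barman, and G.~Sinha.
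\newblock Generalized linear bandits with limited adaptivity.
\newblock In \emph{NeurIPS}, 2024.

\bibitem[Sidford et~al.(2018)]{Sidford18}
A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye.
\newblock Near-optimal time and sample complexities for solving Markov decision processes with a generative model.
\newblock In \emph{NeurIPS}, 2018.

\bibitem[Wagenmaker and Jamieson(2022)]{WJ22}
A.~Wagenmaker and K.~Jamieson.
\newblock Instance-dependent near-optimal policy identification in linear MDPs via online experiment design.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Zhou and Gu(2022)]{ZG22}
D.~Zhou and Q.~Gu.
\newblock Computationally efficient horizon-free reinforcement learning for linear mixture MDPs.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Zhou et~al.(2021)]{ZGS21}
D.~Zhou, Q.~Gu, and Cs.~Szepesv\'ari.
\newblock Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes.
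\newblock In \emph{COLT}, 2021.

\end{thebibliography}

\end{document}
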